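# Divide and Conquer Can Outperform the Full Dirichlet Process Posterior: Deconvolution of a Smooth Density on the Circle

Claude

*Autonomous unpublished manuscript*

## Abstract

Averaging posterior draws from $J$ subsets of the data is usually seen as a way to save time, at best without losing accuracy. We prove that for Dirichlet process mixtures it can gain a power of the sample size. The setting is deconvolution on the circle, with known ordinary smooth errors of order $a>3/2$. The true mixing density and the base density are positive and infinitely differentiable. Up to factors $n^{o(1)}$, the posterior based on all $n$ observations has Wasserstein error $n^{-1/(2a+1)}$, and for every $J\le n^{1/3}$ the algorithm of Su (2020) divides this error by exactly $J^{(2a-1)/(4a+2)}$. With $J\asymp n^{1/3}$, the rate for Laplace errors improves from $n^{-1/5}$ to $n^{-3/10}$. For every $a>3/2$ the new rate is faster than $n^{-1/6}$, and polynomially faster than that of the full-data posterior mean. A smaller polynomial gain holds in Hellinger distance for the density of the observations. The main step is a bound on the frequentist bias of a Dirichlet process posterior, obtained by a symmetry argument of Mermin–Wagner type.

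**Some Key Words:** Bias of a posterior; Deconvolution; Dirichlet process mixture; Divide and conquer; Super-efficiency.

**Short title:** Divide and conquer for Dirichlet deconvolution

## 1 Introduction

Measurement error problems now come with very large samples, and fitting a Bayesian mixture to them on one machine is slow. A common remedy is to split the $n$ observations at random into $J$ subsets of size $m=n/J$, sample from a posterior on each, and combine the results.

Scott et al. (2016) take a $J$th root of the prior and average the draws, while Srivastava et al. (2015) compute a barycenter of the subset posteriors. In the white noise model, Szabó and van Zanten (2019) show that rescaled Gaussian priors retain the full-data rate when the smoothness is known. Adaptive procedures are obtained by Szabó, Hadji and van der Vaart (2023) through spatial splitting, and by Kal et al. (2025) through a second round of communication. In this literature the full-data rate is the target to be matched.

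Su (2020) carried the idea to Dirichlet process mixtures. Each machine replaces the prior $\mathrm{DP}(M,G)$ by $\mathrm{DP}(M/J,G)$, and the draws are averaged. For normal mixtures the full-data rate is retained, up to logarithms, when $J\asymp\log n$. In that range a single subset already attains this rate, so the theorem does not show what averaging contributes. The main application of that paper is deconvolution, for which it gives numerical evidence only, and the choice of $J$ is left open.

What averaging contributes depends on the frequentist bias of a subset posterior. Contraction theory bounds the bias by the total error, which gives no gain at all. A Dirichlet mixture posterior is a nonlinear function of the data and is carried by discrete measures. We know of no earlier result showing that its bias, for the whole mixing distribution, is of smaller order than its total error.

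We prove such a result for deconvolution on the circle, with ordinary smooth errors of order $a>3/2$ and smooth positive mixing and base densities. In Wasserstein distance, the bias on $m$ observations is at most $m^{-1/4+o(1)}$ times the error of a draw. This determines the rate of Su's algorithm for all $J\le n^{1/3}$, and the rate improves as machines are added. The choice $J\asymp n^{1/3}$ needs no knowledge of $a$ or of the true density.

The closest earlier work is Banerjee, Durot and Sen (2019). They discovered that averaged isotonic estimators converge faster than the global one, and identified the bias as the decisive quantity. Their bias bounds use the concave majorant characterization of the estimator, which has no counterpart here. On the real line, contraction rates for Dirichlet–Laplace deconvolution are due to Gao and van der Vaart (2016). Rousseau and Scricciolo (2024) obtain nearly minimax and adaptive rates with a prior on smooth mixing densities. Both papers analyze the data as a whole.

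Section 2 describes the model and the algorithm. Section 3 states the results and explains the argument, and Section 4 discusses their limits. The longer proofs are in the Appendix.

**Notations.** The circle is $\mathbb T=\mathbb R/\mathbb Z$. Densities are identified with measures, and $\mu(\varphi)=\int\varphi\,d\mu$. We write $\hat\mu(k)$ for Fourier coefficients, $\|\cdot\|_p$ for $L^p$ norms, and $\|\mu\|_{H^s}^2=\sum_k(1+k^2)^s|\hat\mu(k)|^2$. The Hellinger distance is $h$, and $W_1$ is the Wasserstein distance for arc length. The relation $x_m\preccurlyeq y_m$ means that, for every $\eta>0$, $x_m\le m^\eta y_m$ for all large $m$. The positive constants $c$ and $C$ may change from line to line.

## 2 Model Specification

### 2.1 Background

We observe independent variables
$$X_i=\theta_i+U_i \pmod 1,\qquad i=1,\dots,n.$$
The latent $\theta_i$ have an unknown distribution $P_0$ with density $p_0$. The real errors $U_i$ are independent of them and have a known distribution, whose density modulo one is $\kappa$. A mixing distribution $P$ gives the density $f_P=\kappa*P$, and the observations have density $f_0=f_{P_0}$. This is circular deconvolution; see, for example, Johannes and Schwarz (2013).

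### 2.2 Dirichlet process prior on each subset

The full-data analysis uses $P\sim\mathrm{DP}(M,G)$, where $M>0$ is fixed and $G$ has density $g$. Following Su (2020), machine $j$ receives $m=n/J$ observations and uses the prior $\mathrm{DP}(M/J,G)$ with the unmodified likelihood.

### 2.3 A combined estimator

Given the data, let $P^{[1]},\dots,P^{[J]}$ be independent draws from the subset posteriors, and put
$$\bar P=J^{-1}\sum_{j=1}^JP^{[j]}.$$
The conditional law of $\bar P$ is the combined posterior. For $J=1$ it is the full-data posterior.

## 3 Theoretical results

### 3.1 Preliminary definitions

The symbol $E$ denotes expectation over both the data and the posterior draws. We measure accuracy by
$$\mathcal R_W(n,J)=\{E\,W_1^2(\bar P,P_0)\}^{1/2},\qquad \mathcal R_h(n,J)=\{E\,h^2(f_{\bar P},f_0)\}^{1/2}.$$
The second quantity is the root mean square of the criterion used by Su (2020). By Markov's inequality, upper bounds on these quantities are contraction rates.

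For probability measures $P,P'$, let $V$ be the primitive of $P-P'$ with integral zero. Kantorovich duality gives $W_1(P,P')=\min_{x\in\mathbb R}\|V-x\|_1$. Hence
$$\tfrac12\|V\|_1\le W_1(P,P')\le\|V\|_1\le\|V\|_2\asymp\|P-P'\|_{H^{-1}}.\tag{1}$$

### 3.2 Main theorems

We work under the following conditions.

**(C1)** The density $\kappa$ is bounded away from zero. For some $a>3/2$, the characteristic function $\phi$ of $U_i$ satisfies, for all real $x$ and all $j\ge0$,
$$|\phi(x)|\ge c(1+|x|)^{-a},\qquad|\phi^{(j)}(x)|\le C_j(1+|x|)^{-a-j}.$$

**(C2)** The densities $p_0$ and $g$ are positive and infinitely differentiable on $\mathbb T$.

**(C3)** $J\le n^{\gamma_0}$ for some fixed $\gamma_0<1$.

Condition (C1) holds for Laplace errors, with $a=2$. For any $a>3/2$ it also holds for gamma errors of shape $a$, and for centered normal errors whose variance is gamma with shape $a/2$. Write $\rho_m=m^{-1/(2a+1)}$.

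The first theorem concerns one subset. Part (i) is a benchmark, proved by standard methods. Part (ii) is the main result.

**Theorem 1.** *Assume (C1) and (C2), and fix $B>0$. Let $P$ be a posterior draw given $m$ observations under the prior $\mathrm{DP}(\tau,G)$, and let $P^*=EP$. The following hold uniformly in $m^{-B}\le\tau\le M$.*

*(i) We have $E\|P-P_0\|_{H^{-1}}^2\preccurlyeq\rho_m^2$ and $E\,h^2(f_P,f_0)\preccurlyeq\rho_m^{2a}$. With probability tending to one,*
$$W_1(P,P_0)\ge c\rho_m/\log^2m,\qquad h(f_P,f_0)\ge c(\rho_m/\log^2m)^a.$$

*(ii) The bias satisfies*
$$W_1(P^*,P_0)\preccurlyeq\rho_m\,m^{-1/4},\qquad h(f_{P^*},f_0)\preccurlyeq\rho_m^a\,m^{-1/8}.$$

The next lemma passes from one subset to the average.

**Lemma 1.** *Assume (C1). With $P=P^{[1]}$ and $P^*=EP$,*
$$cJ^{-1/2}E\,W_1(P,P_0)\le\mathcal R_W(n,J)\le W_1(P^*,P_0)+CJ^{-1/2}\{E\|P-P_0\|^2_{H^{-1}}\}^{1/2},$$
$$cJ^{-1}E\,h^2(f_P,f_0)\le\mathcal R_h^2(n,J)\le Ch^2(f_{P^*},f_0)+CJ^{-1}E\,h^2(f_P,f_0).$$

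*Proof.* The $P^{[j]}$ are independent and identically distributed. All mixture densities lie between two positive constants, so $h$ is equivalent to the $L^2$ distance. The bias–variance decomposition in $L^2$ gives the second line. The same decomposition in $H^{-1}$, with (1), gives the upper bound in the first line.

For independent and identically distributed real $Z_j$ with average $\bar Z$, symmetrization and Khintchine's inequality give $E|\bar Z-EZ_1|\ge cJ^{-1/2}E|Z_1-EZ_1|$. Since $|EZ_1|\le E|\bar Z|$, it follows that $E|\bar Z|\ge cJ^{-1/2}E|Z_1|$. Apply this at each point to the primitives of $P^{[j]}-P_0$, integrate, and use (1). ∎

**Theorem 2.** *Under (C1)–(C3),*
$$\rho_mJ^{-1/2}\preccurlyeq\mathcal R_W(n,J)\preccurlyeq\rho_m(J^{-1/2}+m^{-1/4}),$$
$$\rho_m^aJ^{-1/2}\preccurlyeq\mathcal R_h(n,J)\preccurlyeq\rho_m^a(J^{-1/2}+m^{-1/8}).$$
*In particular,*
$$\mathcal R_W(n,J)=n^{-\frac1{2a+1}+o(1)}\,J^{-\frac{2a-1}{4a+2}}\quad\text{for }1\le J\le n^{1/3},$$
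$$\mathcal R_h(n,J)=n^{-\frac a{2a+1}+o(1)}\,J^{-\frac1{4a+2}}\quad\text{for }1\le J\le n^{1/5}.$$

*Proof.* By (C3), $\tau=M/J$ is at least $m^{-B}$ for some fixed $B$. Combine Theorem 1 with Lemma 1. The two ranges of $J$ are those in which $J^{-1/2}\ge m^{-1/4}$ and $J^{-1/2}\ge m^{-1/8}$. ∎

At $J\asymp n^{1/3}$ the Wasserstein rate is $n^{-(2a+5)/(12a+6)}$. Its exponent exceeds $1/6$ however large $a$ is, whereas the full-data exponent $1/(2a+1)$ tends to zero. The combined posterior remains polynomially better in $W_1$ for $J\asymp n^\gamma$ whenever $0<\gamma<(2a+1)/(2a+5)$.

One might suspect that the gain only reflects the discreteness of a single draw, and that the mean of the full-data posterior does as well. It does not.

**Theorem 3.** *Under (C1) and (C2), the full-data posterior mean $\hat P_n$ satisfies*
$$E\,W_1(\hat P_n,P_0)\ge n^{-\frac{6a+1}{2(2a+1)^2}-o(1)}.$$
*This is larger than $\mathcal R_W(n,J)$ at $J\asymp n^{1/3}$ by a positive power of $n$.*

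The comparison of the two exponents reduces to $(2a-1)(a-1)>0$. For Laplace errors the results are as follows, up to factors $n^{o(1)}$.

| Procedure | $W_1$ error | Hellinger error |
|---|---|---|
| Full-data posterior | $n^{-1/5}$ | $n^{-2/5}$ |
| Full-data posterior mean | at least $n^{-13/50}$ | |
| Combined posterior | $n^{-3/10}$ at $J\asymp n^{1/3}$ | $n^{-21/50}$ at $J\asymp n^{1/5}$ |

**Remark 1 (idea of the proof).** A subset posterior uses roughly $K=m^{1/(2a+1)}$ atoms, up to logarithms. Averaging fills the gaps between them only if the atoms do not prefer the same positions in every subset.

To exclude this, we slide the data and the atoms together along a flow that preserves $f_0$. The log marginal likelihood is a stationary process along the flow, and its second derivative is bounded below by about $-K$. These two facts force the posterior to vary slowly along the flow, which removes the bias at frequencies above $K^{3/4}$. Lower frequencies are handled by combining the same argument with a score identity.

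Using a nearly invariant deformation to rule out order goes back to Mermin and Wagner (1966) and Pfister (1981). Combining convexity with an average over the randomness is in the spirit of Aizenman and Wehr (1990). The score identity is a variant of the integration by parts of Diaconis and Ylvisaker (1979).

## 4 Discussions

Under (C1) and (C2), the number of subsets acts as a smoothing parameter. Smaller subsets lower the resolution of each posterior, and averaging removes the random part of the resulting error. Theorem 1 allows any concentration between $m^{-B}$ and $M$, so the gain comes from averaging and does not depend on replacing $M$ by $M/J$.

The gain is a form of super-efficiency at smooth positive densities, as in Banerjee, Durot and Sen (2019). We do not claim that it is uniform over all mixing distributions. Nor is the combined posterior claimed to be minimax over smooth classes, for which priors on smooth densities can be faster. We have not shown that the bias exponents, or the choice $J\asymp n^{1/3}$, are optimal.

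Our model differs from the application in Su (2020), which has normal errors on the line and a unimodal hierarchical prior. The circle is used in an essential way, because it carries a flow that preserves $f_0$. The real line and normal errors remain open.

## Appendix

### A.1 Conventions and standard tools

Throughout, $m$ is large, the data are $X=(X_1,\dots,X_m)$, and all bounds are uniform in $\tau$. A quantity is *negligible* if it is $O(m^{-p})$ for every $p$. An event holds *with overwhelming probability* (w.o.p.) if its complement has negligible probability. Put
$$K=\lceil m^{1/(2a+1)}\rceil,\quad L=\log m,\quad D=KL^2,\quad\varepsilon=K^{-a}L^2,\quad N=KL^5.$$
Note that $m\varepsilon^2\asymp KL^4$.

**Operators.** Let $\Delta_\lambda$, $\lambda=1,2,4,\dots$, be the usual smooth Littlewood–Paley multipliers, supported on $\lambda/2\le|k|\le2\lambda$. The Besov norm $\|z\|_{B^s_{1,q}}$ is $|\hat z(0)|$ plus the $\ell^q$ norm of the sequence $\lambda^s\|\Delta_\lambda z\|_1$. We use $\|\Delta_\lambda z\|_2\le C\lambda^{1/2}\|\Delta_\lambda z\|_1$ and the following consequence of (1):
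$$c\|P-P'\|_{B^{-1}_{1,\infty}}\le W_1(P,P')\le C\|P-P'\|_{B^{-1}_{1,1}}.$$

Let $\mathrm{OP}^r$ be the pseudodifferential operators on $\mathbb T$ whose symbols satisfy $|\partial_x^i\partial_k^j\sigma(x,k)|\le C_{ij}(1+|k|)^{r-j}$. We use these standard facts (Ruzhansky and Turunen, 2010; Abels, 2012).

- The class is preserved by adjoints and smooth changes of variable. Orders add under composition, and multiplication by a smooth function has order zero.
- For every real $s$, such an operator maps $H^s$ to $H^{s-r}$ and $B^s_{1,q}$ to $B^{s-r}_{1,q}$, with norm controlled by finitely many $C_{ij}$.

Write $T_t\varphi=\varphi(\cdot+t)$. If $\mathcal B\in\mathrm{OP}^r$, then $\mathcal B_t=T_t\mathcal BT_{-t}$ has symbol $\sigma(x+t,k)$. So each $t$-derivative of $\mathcal B_t$ is bounded in $\mathrm{OP}^r$.

**Change of variable.** Apply the distribution function of $f_0$, a smooth diffeomorphism of $\mathbb T$, to both the observations and the latent variables. This preserves (C2), the Dirichlet form of the prior and the Hellinger distance. It changes $W_1$ and $H^{-1}$ distances by bounded factors. We keep the same symbols for the transformed objects.

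The observations are now uniform, and
$$f_P=\mathcal AP,\qquad\mathcal Ap_0=1.$$
The operator $\mathcal A$ preserves total mass, and its kernel lies between two positive constants. By (C1), $\mathcal A$ and its adjoint $\mathcal A^*$ belong to $\mathrm{OP}^{-a}$, and their inverses belong to $\mathrm{OP}^a$. Therefore
$$d(P):=\|f_P-1\|_2\asymp\|P-P_0\|_{H^{-a}}\asymp h(f_P,1).$$
Sobolev embedding gives, for $\mathcal B\in\mathrm{OP}^{-a}$,
$$\|\mathcal B\mu\|_\infty\le C\|\mu\|_{H^{-a/2}}\le C\|\mu\|_{TV}.\tag{A.1}$$
Since $a>3/2$, we also have $\|\delta_x-\delta_y\|_{H^{-a/2}}\le C|x-y|^{1/4}$. We write $\ell(P)=\sum_i\log f_P(X_i)$, $\Pi$ for the prior, $\hat P$ for the posterior mean, and $\mathbb P_m$ for the empirical measure.

**Empirical processes.** Let $\mathcal M$ be the set of signed measures of total variation at most one that are within $1/m$, in total variation, of a measure with at most $C_1D$ atoms. The constant $C_1$ is fixed in Section A.2. Rounding positions and weights covers $\mathcal M$ by $\exp(CKL^3)$ balls of radius $C/m$ in $H^{-a/2}$.

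Call a uniformly bounded class of functions *small* if it has a cover of that size and radius in supremum norm. Bernstein's inequality and a union bound show that w.o.p., for all $\varphi$ in a given small class,
$$\Big|\sum_i\varphi(X_i)-m\int\varphi\Big|\le C\big\{(mKL^3)^{1/2}\|\varphi\|_2+KL^3\big\}.\tag{A.2}$$

**Transport of mixing measures.** Put $w_t=T_tp_0/p_0$ and $S_tP=T_{-t}(w_tP)/P(w_t)$. Thus $S_t$ moves an atom from $\theta$ to $\theta+t$, multiplies its weight by $p_0(\theta+t)/p_0(\theta)$, and renormalizes. It fixes $P_0$. With $\nu=P-P_0$,
$$r_{t,P}:=T_t\mathcal AS_tP-1=\frac{\mathcal A_t(w_t\nu)-\nu(w_t)}{P(w_t)}.$$
Since $P(w_t)\ge c$, we have for every $j\ge0$
$$c\le1+r_{t,P}\le C,\quad\int r_{t,P}=0,\quad\|\partial_t^jr_{t,P}\|_\infty\le C_j,\quad\|\partial_t^jr_{t,P}\|_2\le C_jd(P).\tag{A.3}$$
In particular $d(S_tP)\le Cd(P)$. By (A.1), $\partial_t^jr_{t,P}$ is Lipschitz in supremum norm as a function of $t$ and of $P\in H^{-a/2}$. Hence the functions $\partial_t^j\log(1+r_{t,P})$ and $r_{t,P}^2$, with $P$ a probability measure in $\mathcal M$, form small classes.

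### A.2 Reduction to finitely many atoms, and proof of Theorem 1(i)

Represent the prior as $P=\xi/\xi(\mathbb T)$, where $\xi=\sum_iu_ip_0(\theta_i)\delta_{\theta_i}$ and the points $(\theta_i,u_i)$ form a Poisson process with intensity
$$\tau g(\theta)\,u^{-1}e^{-up_0(\theta)}\,d\theta\,du.$$
Then $\xi$ is the gamma process with parameter $\tau G$.

Let $\omega$ be the finite set of points with $u_i>u_0:=e^{-D/\tau}$, and let $Q$ be its law. Let $P_\omega$ be the normalized measure built from these points, and put $|\omega|=\sum_{(\theta,u)\in\omega}(1+u)$. If $\omega+t$ denotes the configuration with all positions shifted by $t$, then $P_{\omega+t}=S_tP_\omega$.

Call a realization *typical* if $\omega$ has at most $3D$ points, $u_0^{1/2}\le\xi(\mathbb T)\le D$, and the discarded mass is at most $u_0^{3/4}$. The number of points is Poisson with mean at most $D+C$. The total mass is gamma with shape $\tau$, and the discarded mass has mean at most $Cu_0$. So atypical realizations have prior probability at most $e^{-cD}$.

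For a typical realization, $\omega$ is nonempty, $|\omega|\le C_1D$ for a suitable constant $C_1$, and $\|P-P_\omega\|_{TV}\le e^{-cD}$. Define
$$\Omega=\Big\{\omega\ne\emptyset:\ |\omega|\le C_1D,\ \sup_td(P_{\omega+t})\le\varepsilon\Big\},\qquad\mathcal G=\{P\in\mathcal M:d(P)\le2\varepsilon\}.$$
The set $\Omega$ is invariant under shifts. The *localized posterior* is $\pi_0Q$, where $\pi_0(\omega)$ is proportional to $e^{\ell(P_\omega)}$ on $\Omega$ and vanishes elsewhere.

**Lemma A.1.** *We have $Q(\Omega)\ge e^{-CKL}$. W.o.p., the posterior mass outside $\mathcal G$ is negligible, and so is $\|\hat P-\int P_\omega\pi_0\,dQ\|_{TV}$.*

*Proof.* The prior mass bound uses the usual finite approximation, as in Gao and van der Vaart (2016). The measure $K^{-1}\sum_{i=1}^K\delta_{i/K}$ is within $CK^{-a}$ of the constant one in $H^{-a}$. Its product with $p_0$, which has masses $b_i=p_0(i/K)/K$, is therefore within $CK^{-a}$ of $p_0$.

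Let $I_i$ be the arc of length $m^{-4}$ centered at $i/K$. Suppose that $\xi(I_i)\in[b_i,b_i+m^{-2}]$ for all $i$, and that the remaining mass is at most $1/m$. Then $P$ belongs to $\mathcal D=\{d(P)\le CK^{-a}\}$. These $K+1$ events are independent. Each has probability at least $m^{-C}$, by the form of the gamma density and $\tau\ge m^{-B}$. Thus $\Pi(\mathcal D)\ge e^{-CKL}$. A typical realization in $\mathcal D$ has $\omega\in\Omega$ by (A.3), which proves the first claim.

Let $\varphi$ be the average of $\log f_P$ under $\Pi(\cdot\mid\mathcal D)$. It is bounded, with $\int\varphi\ge-CK^{-2a}$ and $\|\varphi\|_2\le CK^{-a}$. By Jensen's and Bernstein's inequalities, w.o.p.
$$\int e^{\ell(P)}d\Pi\ge\Pi(\mathcal D)\exp\sum_i\varphi(X_i)\ge e^{-CKL}.\tag{A.4}$$

Now compare the measures $e^{\ell(P)}d\Pi$ and $1_\Omega(\omega)e^{\ell(P_\omega)}d\Pi$ on the space of realizations.

- Likelihood ratios have mean one. By Markov's inequality, w.o.p. both measures give mass at most $e^{-cD}$ to the atypical realizations.
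- On typical realizations with $\omega\in\Omega$, we have $P\in\mathcal G$ and $|\ell(P)-\ell(P_\omega)|\le Cme^{-cD}$.
- On typical realizations with $\omega\notin\Omega$, (A.3) gives $d(P_\omega)\ge c\varepsilon$. Since $\int\log f_P\le-cd(P)^2$, (A.2) yields w.o.p., for all such realizations,
$$\ell(P)\le\ell(P_\omega)+1\le-cm\,d(P_\omega)^2+CKL^3\le-cKL^4.$$

Together with (A.4), these bounds show that the two normalized measures differ negligibly in total variation. The remaining claims follow. ∎

*Proof of Theorem 1(i).* Let $V$ be the primitive of $P-P_0$ with integral zero. Since $P\ge0$, we have $V(x+y)-V(x)\ge-Cy$ for $y\ge0$. Averaging over $y$ against a smooth density supported on $[0,s]$, to the right and to the left of $x$, bounds $V$ above and below by smoothed versions of itself, with error $Cs$. By Parseval's identity, these versions have $L^2$ norm at most $Cs^{1-a}d(P)$. Optimizing over $s\le1$ gives
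$$\|P-P_0\|_{H^{-1}}\le Cd(P)^{1/a}.\tag{A.5}$$
The upper bounds now follow from Lemma A.1, because all the losses are bounded.

A probability measure $P\in\mathcal M$ puts all but $1/m$ of its mass on at most $C_1D$ points. Testing against the distance to these points, truncated at $1/(4C_1D)$, gives $W_1(P,P_0)\ge c/D$. By (1) and (A.5), $d(P)\ge cD^{-a}$. ∎

### A.3 A score identity at low frequencies

Define the smoothed residual and a frequency cutoff by
$$Y=Y(X)=\mathcal A^*(\mathbb P_m-\mathcal A\hat P),\qquad\Lambda=\lfloor K^{2a/(2a+1)}L^{-2}\rfloor.$$
Then $\|Y\|_\infty\le C$ and $\Lambda^{a+1/2}\varepsilon\to0$.

**Lemma A.2.** *W.o.p., $\|\Delta_\lambda Y\|_1\le CN/m$ for all $\lambda\le\Lambda/4$.*

*Proof.* By duality, it suffices to prove $|\int\varphi Y|\le CN/m$ simultaneously for all real trigonometric polynomials $\varphi$ of degree at most $\Lambda/2$ with $\int\varphi=0$ and $\|\varphi\|_\infty\le1$.

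*Step 1: a direction that depends on $P$.* Let $\Theta$ be the Fourier projection on $|k|\le\Lambda$. Suppose $d(P)\le4\varepsilon$, and let $\nu'$ be the part of $\nu=P-P_0$ with frequencies $|k|\le2\Lambda$. Then
$$\|\nu'\|_2\le C\Lambda^a\varepsilon,\qquad\|\nu'\|_\infty\le C\Lambda^{a+1/2}\varepsilon=o(1).$$
On polynomials $v$ of degree at most $\Lambda$, the map $v\mapsto\Theta(vP)=\Theta\{v(p_0+\nu')\}$ is therefore positive definite, with eigenvalues at least $c$. Let $v_P$ be the polynomial that solves $\Theta(v_PP)=\varphi$. In particular $P(v_P)=0$. We claim that
$$\|v_P\|_\infty\le C,\qquad\|v_PP-\varphi\|_{H^{-a}}\le C\varepsilon.\tag{A.6}$$

Put $v_0=\Theta(\varphi/p_0)$. As $1/p_0$ is smooth and $\varphi$ has degree at most $\Lambda/2$, the difference $v_0-\varphi/p_0$ is negligible in supremum norm. The function
$$\Theta\{(v_P-v_0)P\}=\Theta(\varphi-v_0p_0)-\Theta(v_0\nu')$$
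has $L^2$ norm at most $C\Lambda^a\varepsilon$. Thus $\|v_P-v_0\|_2\le C\Lambda^a\varepsilon$ and $\|v_P-v_0\|_\infty=o(1)$, which gives the first bound in (A.6).

For the second bound, write
$$v_PP-\varphi=(I-\Theta)(v_Pp_0-\varphi)+(I-\Theta)(v_P\nu).$$
The first term has $H^{-a}$ norm at most $C\Lambda^{-a}\Lambda^a\varepsilon$. Multiplication by $v_P$ is bounded on $L^2$ and couples only adjacent frequency blocks of length $\Lambda$. So it is bounded for the squared norm $\sum_k(\Lambda^2+k^2)^{-a}|\hat\mu(k)|^2$. The second term therefore has $H^{-a}$ norm at most $C\|\nu\|_{H^{-a}}$. This proves (A.6).

*Step 2: the score.* Let $\partial_v$ denote differentiation at $s=0$ along $s\mapsto e^{sv}P/P(e^{sv})$. Put $\psi=\mathcal A\varphi$, $\sigma=\mathcal A(v_PP-\varphi)$ and $r=f_P-1$. The functions $\psi$ and $\sigma$ are bounded and have integral zero, and $\|\sigma\|_2\le C\varepsilon$. We have
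$$\partial_{v_P}\ell=\sum_i\frac{\psi+\sigma}{f_P}(X_i)=\sum_i(\psi+\chi)(X_i),\qquad\chi=\frac{\sigma-\psi r}{f_P}.$$
Here $\|\chi\|_2\le C\varepsilon$ and $\int\chi=-\int\psi f_P+O(\varepsilon^2)$.

For $P\in\mathcal G$, the measure $v_PP$ belongs to $C\mathcal M$, and $\varphi$ ranges over a bounded set of dimension at most $K$. So the functions $\chi=\mathcal A(v_PP)/\mathcal AP-\mathcal A\varphi$ form a small class. By (A.2), w.o.p., for all $\varphi$ and all $P\in\mathcal G$,
$$\partial_{v_P}\ell=m(\mathbb P_m-f_P)(\psi)+O(N).\tag{A.7}$$

*Step 3: integration by parts.* For bounded $v$ and $\Phi$, the Dirichlet process satisfies
$$\int\Phi\Big(\frac{e^vP}{P(e^v)}\Big)d\Pi=\int\Phi(P)\,e^{-\tau G(v)}P(e^{-v})^{-\tau}\,d\Pi.$$
This is the quasi-invariance of the gamma process (Tsilevich, Vershik and Yor, 2001), after integrating out the total mass. For $\Phi$ with a bounded derivative, it gives
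$$\int\partial_v\Phi\,d\Pi=\tau\int\Phi\,\{P(v)-G(v)\}\,d\Pi.\tag{A.8}$$

Let $e=(e_1,\dots,e_{2\Lambda})$ be the nonconstant sines and cosines of degree at most $\Lambda$. Put $\bar e=e-P(e)$ and $\Sigma=P(\bar e\bar e^{\mathsf T})$. Then $v_P=\beta^{\mathsf T}\bar e$ with $\beta=\Sigma^{-1}\int e\varphi$. Since $\partial_{e_i}\Sigma=P(\bar e_i\bar e\bar e^{\mathsf T})$,
$$\Big|\sum_i\partial_{e_i}\beta_i\Big|=\big|P(v_P\,\bar e^{\mathsf T}\Sigma^{-1}\bar e)\big|\le2\Lambda\|v_P\|_\infty.$$

Let $\zeta$ be a smooth function of $d(P)^2/\varepsilon^2$, equal to one for $d(P)\le2\varepsilon$ and to zero for $d(P)\ge3\varepsilon$. Apply (A.8) with $v=e_i$ and $\Phi=\beta_i\zeta e^\ell$, and sum over $i$. The result is that
$$\zeta\Big\{\partial_{v_P}\ell+\sum_i\partial_{e_i}\beta_i+\tau G(v_P)\Big\}+\partial_{v_P}\zeta$$
has posterior mean zero. This expression is $O(m)$ everywhere, and it equals $\partial_{v_P}\ell+O(\Lambda)$ on $\mathcal G$. Lemma A.1 and (A.7) now give $|m(\mathbb P_m-\mathcal A\hat P)(\psi)|\le CN$, which is the required bound. ∎

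### A.4 The posterior along the flow

For $\omega\in\Omega$, define
$$\Psi(t,\omega)=\sum_{(\theta,u)\in\omega}\Big[\log\frac{g(\theta+t)}{g(\theta)}-u\{p_0(\theta+t)-p_0(\theta)\}\Big]+\sum_i\log\{1+r_{t,P_\omega}(X_i)\},$$
$$F(t)=\log\int_\Omega e^{\Psi(t,\omega)}Q(d\omega),\qquad\pi_t=e^{\Psi(t,\cdot)-F(t)}.$$
The first sum in $\Psi$ is the log ratio of the Poisson densities at $\omega+t$ and at $\omega$. The substitution $\omega\mapsto\omega+t$ therefore shows two things.

- $F(t)$ is the value of $F(0)$ at the shifted data $X+t$.
- If $\omega$ has law $\pi_tQ$, then $\omega+t$ follows the localized posterior given $X+t$.

Since $X+t$ has the same law as $X$, the law of $F(t)$ does not depend on $t$. By Lemma A.1, $|F(t)|\le Cm$ always.

**Lemma A.3.** *Fix $j\ge2$ and $\eta>0$. For every $s>0$ with $Ns^2\le1$ there is an event $\mathcal E_s$ on which*
$$\int_\Omega|\partial_t^i\pi_t|\,dQ\le C_js^{-i},\qquad0\le i\le j,\quad|t|\le s/2.\tag{A.9}$$
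*The probability of its complement is at most $Ns^2$ plus a negligible term, and is negligible if $s\le K^{-3/4}m^{-\eta}$. The negligible terms are uniform in $s$.*

*Proof. Step 1: derivatives of $\Psi$.* The $i$th derivative of the first sum in $\Psi$ is at most $C_i|\omega|\le C_iD$ in absolute value. For the second sum, put $\varphi=\partial_t^i\log(1+r_{t,P_\omega})$. By (A.3), $\|\varphi\|_2\le C_i\varepsilon$. Moreover, $\varphi$ differs from $\partial_t^ir_{t,P_\omega}$, which has integral zero, by terms that are at least quadratic in $r_{t,P_\omega}$ and its $t$-derivatives. Hence $|\int\varphi|\le C_i\varepsilon^2$.

By (A.2), the following event $\mathcal E$ holds w.o.p.:
$$|\partial_t^i\Psi(t,\omega)|\le N\quad(1\le i\le j),\qquad\sum_{l=1}^m r_{0,P_\omega}(X_l)^2\le N,\qquad\text{for all }t\text{ and all }\omega\in\Omega.$$
The derivative $F''(t)$ is the mean of $\partial_t^2\Psi$ plus the variance of $\partial_t\Psi$, both under $\pi_tQ$. So $F''\ge-N$ on $\mathcal E$.

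*Step 2: stationarity.* Put
$$\Gamma(s)=F(s)+F(-s)-2F(0),\qquad\mathcal E_s=\mathcal E\cap\{\Gamma(s)\le1\}.$$
On $\mathcal E$, the function $\Gamma(s)+Ns^2$ is convex, even and zero at the origin, hence nonnegative. Also $E\Gamma(s)=0$ and $|\Gamma(s)|\le Cm$. Markov's inequality gives the first probability bound.

*Step 3: concentration.* Write $\langle\cdot\rangle$ for the mean under $\pi_0Q$. Let $F_i'$ be the value of $F(0)$ when $X_i$ is replaced by an independent copy $X_i'$, and let $E'$ denote expectation over the copies. The moment Efron–Stein inequality (Boucheron et al., 2005) states that, for $q\ge2$,
$$E|F(0)-EF(0)|^q\le C_q\,E\Big[\sum_iE'\{F_i'-F(0)\}^2\Big]^{q/2}.$$
With $r=r_{0,P_\omega}$,
$$|F_i'-F(0)|=\Big|\log\Big\langle\frac{1+r(X_i')}{1+r(X_i)}\Big\rangle\Big|\le C\big\langle|r(X_i)|+|r(X_i')|\big\rangle.$$
The sum in square brackets is thus at most $CN$ on $\mathcal E$, and at most $Cm$ always. Since $q$ is arbitrary, $|F(0)-EF(0)|\le m^{\eta/2}N^{1/2}$ w.o.p.

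The same holds for $F(\pm t_0)$, where $t_0=N^{-1/4}$. By convexity, w.o.p., for all $s\le K^{-3/4}m^{-\eta}$,
$$\Gamma(s)\le\frac s{t_0}\{\Gamma(t_0)+Nt_0^2\}\le5s\,m^{\eta/2}N^{3/4}\le1.$$
This is the second probability bound.

*Step 4: proof of (A.9).* Work on $\mathcal E_s$, and put
$$\tilde\Psi(t)=\Psi(t,\omega)-\Psi(0,\omega)-t\,\frac{F(s)-F(-s)}{2s},\qquad\Xi=\tilde\Psi'(0).$$
Then $\pi_t=\pi_0e^{\tilde\Psi(t)}/\langle e^{\tilde\Psi(t)}\rangle$, and $|\tilde\Psi(t)-t\Xi|\le1/2$ for $|t|\le s$. Also
$$\langle e^{\tilde\Psi(\pm s)}\rangle=e^{\Gamma(s)/2}\le e^{1/2}.$$
It follows that $\langle e^{s|\Xi|}\rangle\le2e$.

For $|t|\le s/2$ we have $|\tilde\Psi'(t)|\le|\Xi|+s^{-1}$, and $|\tilde\Psi^{(i)}(t)|\le N\le s^{-i}$ for $2\le i\le j$. Hence
$$|\partial_t^ie^{\tilde\Psi(t)}|\le C_js^{-i}(1+s|\Xi|)^ie^{s|\Xi|/2}\le C_js^{-i}e^{s|\Xi|}.$$
Jensen's inequality gives $\langle e^{\tilde\Psi(t)}\rangle\ge c$. The quotient rule now yields (A.9). ∎

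### A.5 Proof of Theorem 1(ii)

Let $b=P^*-P_0$ and $z=\mathcal A^*\mathcal Ab$. Since $E\mathbb P_m=1=\mathcal Ap_0$, we have $z=-EY$. We bound $z$ one frequency block at a time.

Fix $\eta>0$ so small that $\lambda_*:=K^{3/4}m^{2\eta}\le\Lambda/4$. This is possible because $2a/(2a+1)>3/4$ when $a>3/2$. Then fix an integer $j\ge2$ with $j\eta\ge2a+1$.

*Step 1: the residual along the flow.* Put $y(t)=T_tY(X+t)$, so that $Ey(t)=-T_tz$. Its localized version is
$$\tilde y(t)=\int_\Omega\mathcal A_t^*(\mathbb P_m-1-r_{t,P_\omega})\,\pi_t(\omega)\,Q(d\omega).$$
By Lemma A.1 applied to $X+t$, the quantity $E\|y(t)-\tilde y(t)\|_\infty$ is negligible, uniformly in $t$. By (A.1) and (A.3), each $t$-derivative of $\mathcal A_t^*(\mathbb P_m-1-r_{t,P_\omega})$ is bounded in supremum norm. Therefore, on $\mathcal E_s$,
$$\|\partial_t^j\tilde y(t)\|_\infty\le C_js^{-j},\qquad|t|\le s/2.\tag{A.10}$$

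*Step 2: one block.* Let $\lambda\le m$, and put $t_\lambda=1/(4\lambda)$ and $s=m^\eta/\lambda$. Consider the finite difference
$$\nabla^jy=\sum_{i=0}^j(-1)^{j-i}\binom ji\,y(it_\lambda).$$
Its expectation is $-(T_{t_\lambda}-I)^jz$. The multiplier of $(T_{t_\lambda}-I)^j$ is a fixed smooth function of $k/\lambda$ that does not vanish for $1/4\le|k|/\lambda\le3$. It can thus be inverted on the range of $\Delta_\lambda$, with $L^1$ operator norm bounded uniformly in $\lambda$. Hence
$$\|\Delta_\lambda z\|_1\le C_j\,E\|\Delta_\lambda\nabla^jy\|_1.\tag{A.11}$$

Suppose that $Ns^2\le1$. Since $jt_\lambda\le s/2$, (A.10) shows that the event $\mathcal E_s$ contributes at most $Cm^{-j\eta}$ to the right side of (A.11).

If $\lambda>\lambda_*$, then $s\le K^{-3/4}m^{-\eta}$. The complement of $\mathcal E_s$ has negligible probability, and $y$ is bounded. So
$$\|\Delta_\lambda z\|_1\le Cm^{-2a-1},\qquad\lambda_*<\lambda\le m.$$

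If $\lambda\le\lambda_*$, apply Lemma A.2 to each of the $j+1$ samples $X+it_\lambda$. It gives $\|\Delta_\lambda\nabla^jy\|_1\le CN/m$ w.o.p. By Lemma A.3, the complement of $\mathcal E_s$ then contributes at most $C(N/m)Ns^2$ plus a negligible term. When $Ns^2>1$, the same bound for the whole expectation follows from Lemma A.2 alone. In both cases,
$$\|\Delta_\lambda z\|_1\le CN^2m^{2\eta-1}\lambda^{-2}+Cm^{-2a-1},\qquad\lambda\le\lambda_*.$$

Finally, $b$ has total variation at most two, so it is bounded in $B^0_{1,\infty}$. Hence $\|\Delta_\lambda z\|_1\le C\lambda^{-2a}$ for $\lambda>m$.

*Step 3: summation.* We have $\int zp_0=\int(\mathcal Ab)(\mathcal Ap_0)=\int\mathcal Ab=0$. This gives $|\hat z(0)|\le C\sum_\lambda\|\Delta_\lambda z\|_1$. For $2<\gamma\le2a-1$, the three block bounds yield
$$\|z\|_{B^\gamma_{1,1}}\le CN^2m^{2\eta-1}\lambda_*^{\gamma-2}+Cm^{-1}.$$
As $\eta$ is arbitrarily small,
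$$\|z\|_{B^\gamma_{1,1}}\preccurlyeq K^{1/2+3\gamma/4}\,m^{-1}.$$

Both $\gamma=2a-1$ and $\gamma=a+1/2$ are allowed, because $a>3/2$. Using $m\asymp K^{2a+1}$, we obtain
$$W_1(P^*,P_0)\le C\|b\|_{B^{-1}_{1,1}}\le C\|z\|_{B^{2a-1}_{1,1}}\preccurlyeq K^{-a/2-5/4}\asymp\rho_m\,m^{-1/4},$$
$$h(f_{P^*},f_0)\le C\|\mathcal Ab\|_2\le C\|z\|_{H^a}\le C\|z\|_{B^{a+1/2}_{1,1}}\preccurlyeq K^{-5a/4-1/8}\asymp\rho_m^a\,m^{-1/8}.\qquad∎$$

### A.6 Proof of Theorem 3

Take $m=n$ and $\tau=M$. Let $\lambda$ be the largest power of two not exceeding $\Lambda/4$, and put $Z=\Delta_\lambda\mathcal A^*(\mathbb P_m-1)$. Then $Z(x)=m^{-1}\sum_iv_x(X_i)$, where $v_x=\mathcal A\Delta_\lambda\delta_x$ has integral zero. The mapping properties of $\mathcal A$ and its inverse give
$$\|v_x\|_2\asymp\lambda^{1/2-a},\qquad\|v_x\|_\infty^2\le2\|v_x\|_2\|v_x'\|_2\le C\lambda\|v_x\|_2^2.$$
Since $\lambda\le m$, we have $EZ(x)^4\le C\{EZ(x)^2\}^2$. By Hölder's inequality,
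$$E\|Z\|_1\ge c\lambda^{1/2-a}m^{-1/2}.$$
This exceeds $N/m$ by a positive power of $m$.

Now $\Delta_\lambda\mathcal A^*\mathcal A(\hat P-P_0)=Z-\Delta_\lambda Y$. By Lemma A.2 and the boundedness of $\mathcal A^*\mathcal A$ from $B^{-1}_{1,\infty}$ to $B^{2a-1}_{1,\infty}$,
$$c\lambda^{1/2-a}m^{-1/2}\le E\|\Delta_\lambda\mathcal A^*\mathcal A(\hat P-P_0)\|_1\le C\lambda^{1-2a}E\,W_1(\hat P,P_0).$$
Thus $E\,W_1(\hat P,P_0)\ge c\lambda^{a-1/2}m^{-1/2}$. Substituting $\lambda=m^{2a/(2a+1)^2-o(1)}$ completes the proof. ∎
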